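# Perfect Secrecy at Full Capacity over MIMOME Gaussian Channels with an Unknown Static Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiple-input multiple-output multiple-eavesdropper (MIMOME) Gaussian channel in which Alice knows her channel to Bob, while Eve's static channel is drawn from a law with full support. We ask for perfect secrecy: at finite block length, Eve's observation must be exactly independent of the message, whatever her channel turns out to be. We prove that this requirement costs no rate. At every signal-to-noise ratio (SNR), each rate below the weak secrecy capacity is achieved by a perfectly secret modulator of fixed length, used with an ordinary error correcting code. We also determine the best rate at every modulator length $T$, up to an additive constant in the low-noise regime. If Bob's channel has rank $r$ and Eve has $m$ antennas, the degrees of freedom are $[\min\{r-m,\ r(1-m/T)\}]^+$.

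## I. Introduction

Shannon's perfect secrecy requires the eavesdropper's observation to be independent of the message [1]. The theory of wiretap channels [2], [3] settles for a vanishing leakage rate (weak secrecy), which can often be upgraded to a vanishing total leakage (strong secrecy) [4]. In general it cannot be upgraded to zero leakage. On the scalar Gaussian wiretap channel, for instance, the law of Eve's output determines the law of the input, so no positive rate is perfectly secret.

Renna, Laurenti and Tomasin [5], building on [6], asked whether modulation alone can provide secrecy when Eve has fewer antennas than Bob and her channel is unknown. In their scheme the message selects the distribution of the transmitted vector, so the signal follows a Gaussian mixture model (GMM). If Eve cannot tell the classes apart, no wiretap code is needed. They show that $K$ classes carry $\log K$ in the low-noise limit with arbitrarily small leakage. However, the leakage vanishes only as the classes merge, and at a fixed noise level Bob's rate then vanishes too. This leaves open whether the leakage can be nulled at a positive rate, and how large that rate can be.

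The known codes for uncertain Gaussian eavesdroppers guarantee asymptotic secrecy. He and Yener [7] obtain strong secrecy against every $m$-antenna eavesdropper, with the optimal $r-m$ degrees of freedom. Compound channels with bounded gains are treated in [8], and algebraic lattice codes are given in [9], [10]. Exact secrecy against all linear observers of bounded rank is known over finite fields [11], where uniform noise is available. Over the reals, Vatedka, Kashyap and Thangaraj [12] achieve it against a relay that observes one known sum, at a rate below their strong secrecy rate.

In this paper we keep the architecture of [5], but allow arbitrary class distributions on blocks of $T$ channel uses. Our results are as follows.

1. The best perfectly secret rate converges, as $T$ grows, to the weak secrecy capacity. This holds at every SNR and for every legitimate channel (Theorem 2).
2. For each $T$ we find the best perfectly secret rate up to a constant in the low-noise regime (Theorem 1). It is zero for $T\le m$, which includes the case $T=1$ of [5]. Already at $T=r$ it is within a constant of the secrecy capacity.

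Section II gives the model. Section III treats fixed lengths at low noise, and Section IV proves the capacity theorem. Section V evaluates an example, and Section VI concludes.

Logarithms are natural. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $\preceq$ is the positive semidefinite (PSD) order.

## II. System Model

Alice has $n$ antennas and Eve has $m$, with $1\le m<n$. When Alice sends $X\in\mathbb R^{n\times T}$ over $T$ channel uses, Bob and Eve receive

$$Y=\Phi_bX+W_b,\qquad Z=\Phi_eX+W_e .$$

The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. The matrix $\Phi_b$ has rank $r$ and is known to everyone. The matrix $\Phi_e$ is known only to Eve. It is drawn once, independently of everything else, from a law whose support is all of $\mathbb R^{m\times n}$. Independent Gaussian entries, as in [5], are one example. The power per channel use is $P>0$.

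### A. Transmission Technique

A *modulator* of length $T$ is a public list of probability measures $\mu_1,\dots,\mu_K$ on $\mathbb R^{n\times T}$, each satisfying $\int\|X\|^2d\mu_c\le TP$. Alice encodes her message into a sequence of indices with an error correcting code. For each index $c$ she transmits a fresh sample from $\mu_c$. The modulator is *perfectly secret* if $I(c;Z\mid\Phi_e)=0$ for uniform $c$.

For a finite signed measure $\mu$, put $\hat\mu(\Xi)=\int e^{i\langle\Xi,X\rangle}d\mu(X)$. We write

$$\mu\equiv\mu'\quad\text{if}\quad\hat\mu(\Xi)=\hat\mu'(\Xi)\ \text{ whenever }\operatorname{rank}\Xi\le m .$$

This relation is preserved by linear combinations and by convolution. Equivalent measures have equal total mass.

**Lemma 1.** *A modulator is perfectly secret if and only if $\mu_1\equiv\dots\equiv\mu_K$. In that case, for every $\Phi$ of rank at most $m$, the law of $\Phi X$ is the same in all classes.*

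*Proof.* Given $c$ and $\Phi_e=\Phi$, the characteristic function of $Z$ at $\Theta$ is $\hat\mu_c(\Phi^{\mathsf T}\Theta)e^{-\sigma^2\|\Theta\|^2/2}$. Perfect secrecy makes this independent of $c$ for a dense set of $\Phi$, and hence for all $\Phi$ by continuity. The products $\Phi^{\mathsf T}\Theta$ are exactly the matrices of rank at most $m$. Conversely, $\Phi X$ has characteristic function $\hat\mu_c(\Phi^{\mathsf T}\Theta)$, which gives the remaining claims. ∎

A perfectly secret modulator therefore leaks nothing under any outer code and any message distribution. This remains true if Eve is noiseless and chooses a new matrix before each block, using her past observations.

### B. Problem Statement

Let $C_T$ be the supremum of $I(c;Y)/T$ over perfectly secret modulators of length $T$ and distributions of $c$.

We compare it with the weak secrecy capacity $C_s$. This is the supremum of the rates $R$ for which there are stochastic encoders of lengths $L\to\infty$, with a message $u$ uniform on at least $e^{LR}$ values, such that

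$$\mathbb E\|X\|^2\le LP,\qquad \Pr(\hat u\ne u)\to0,\qquad \tfrac1L I(u;Z\mid\Phi_e)\to0. \tag{1}$$

The channel coding theorem, applied to the memoryless channel $c\mapsto Y$, gives $C_T\le C_s$. Products of perfectly secret modulators are perfectly secret, so $TC_T$ is superadditive. Hence

$$\lim_{T\to\infty}C_T=\sup_TC_T\le C_s. \tag{2}$$

Our aims are to evaluate $C_T$ at low noise and to prove equality in (2).

## III. Low-Noise Regime

We use the following standard facts [13]. For every $q\ge2$ there is a central division algebra over $\mathbb Q$ of degree $q$ that splits over $\mathbb R$. An order in it is a full lattice $\mathcal O\subset\mathbb R^{q\times q}$. On $\mathcal O$ the determinant and the nondegenerate form $\operatorname{tr}(VV')$ take integer values, and nonzero elements have nonzero determinant.

It follows that the dual lattice $\mathcal O^\circ=\{\Theta:\langle\Theta,\mathcal O\rangle\subset2\pi\mathbb Z\}$ lies in a scalar multiple of $\mathcal O^{\mathsf T}$. Thus, for some $d_0>0$,

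$$|\det V|\ge1\ \ (0\ne V\in\mathcal O),\qquad|\det\Theta|\ge d_0\ \ (0\ne\Theta\in\mathcal O^\circ). \tag{3}$$

Three ingredients of the construction below come from earlier work. Sampling a band-limited density on lattice cosets is due to [12]. Controlling the determinants of both a lattice and its dual is the design criterion of [9]. Deleting rows of a square code is used in [14].

**Theorem 1.** *Let $q=\max\{r,T\}$ and $s=\min\{r,T\}$. If $s\le m$, then $C_T=0$ at every SNR. Otherwise, as $\sigma\to0$,*

$$C_T=\frac{d_T}{2}\log\frac P{\sigma^2}+O(1),\qquad d_T=\frac{q(s-m)}T=\min\Big\{r-m,\ r\Big(1-\frac mT\Big)\Big\}.$$

*Proof.* Let the rows of $F\in\mathbb R^{r\times n}$ be an orthonormal basis of the row space of $\Phi_b$.

*Converse.* Bob's output is a degraded version of the $r\times T$ matrix $Y'=\sigma^{-1}\|\Phi_b\|_2FX+W$, where $W$ is standard Gaussian. Let $\mathcal I$ be the set of entries in the first $\min\{m,r\}$ rows, or the set of entries in the first $\min\{m,T\}$ columns, whichever is larger. Its complement has $D=q(s-m)^+$ elements.

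Every matrix supported on $\mathcal I$ has rank at most $m$. By Lemma 1, $Y'_{\mathcal I}$ is independent of $c$. If $D=0$, this gives $C_T=0$. Otherwise the Gaussian maximum entropy bound gives

$$I(c;Y)\le I(c;Y'_{\mathcal I^c}\mid Y'_{\mathcal I})\le h(Y'_{\mathcal I^c})-h(W_{\mathcal I^c})\le\frac D2\log\Big(1+\frac{\|\Phi_b\|_2^2\,TP}{D\sigma^2}\Big). \tag{4}$$

*Construction.* Let $s>m$. Fix a Schwartz probability density $\rho$ on $\mathbb R^{q\times q}$ whose characteristic function vanishes outside the unit ball. One may take $\rho=|g|^2$, with $\hat g$ smooth and supported in the ball of radius $1/2$. Put $M_2=\int\|V\|^2\rho(V)\,dV$ and $a^2=TP/(4M_2)$. For small $\sigma\le a$, define

$$b^q=\frac{d_0}2\Big(\frac\sigma2\Big)^ma^{q-m},\qquad k=\Big\lfloor\frac{b}{(\sigma^sa^{q-s})^{1/q}}\Big\rfloor .$$

The classes are the $K=k^{q^2}$ cosets of $b\mathcal O$ in $(b/k)\mathcal O$, taken with equal probabilities. Thus

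$$\log K=q(s-m)\log(a/\sigma)+O(1). \tag{5}$$

Given a coset, Alice draws a point $V$ from it with probability $\operatorname{covol}(b\mathcal O)\,a^{-q^2}\rho(V/a)$. She draws $W_0\sim\rho$ independently and sends

$$X=F^{\mathsf T}[V+\sigma W_0],$$

where $[\cdot]$ is the upper left $r\times T$ submatrix.

*Secrecy and power.* By Poisson summation, the Fourier transform of the weights on the coset $V_c+b\mathcal O$ is

$$\sum_{\Theta\in\mathcal O^\circ/b}e^{i\langle\Theta,V_c\rangle}\,\hat\rho\big(a(\Xi-\Theta)\big). \tag{6}$$

Suppose that $\operatorname{rank}\Xi\le m$, $\|\Xi\|\le1/\sigma$ and $\|\Xi-\Theta\|\le1/a$. Then the largest $m$ singular values of $\Theta$ are at most $2/\sigma$, and the others are at most $1/a$. Hence

$$|\det\Theta|\le(2/\sigma)^ma^{m-q}<d_0b^{-q},$$

and (3) forces $\Theta=0$.

Taking $\Xi=0$ shows that all nonzero dual points have norm greater than $1/a$. So (6) equals $\hat\rho(a\Xi)$ in a neighborhood of the origin. The weights therefore sum to one, and $\mathbb E\|V\|^2=a^2M_2$ in every class. This gives $\mathbb E\|X\|^2\le2(a^2+\sigma^2)M_2\le TP$.

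Since $\hat\rho(\sigma\Xi)=0$ for $\|\Xi\|>1/\sigma$, the characteristic function of $V+\sigma W_0$ equals $\hat\rho(a\Xi)\hat\rho(\sigma\Xi)$ at every $\Xi$ of rank at most $m$. It does not depend on the coset. Multiplying a frequency by $F$ and padding it with zeros does not increase its rank, so the modulator is perfectly secret.

*Rate.* By inverting his channel, Bob obtains $[V]+\sigma\tilde W$, where $\tilde W$ has a fixed law with finite second moment. Let $J$ be the least positive integer with $\|V\|\le Ja$ and $\|\tilde W\|\le J$. Then $\mathbb EJ=O(1)$, and hence $H(J)=O(1)$.

The submatrix $[\cdot]$ consists of $s$ full rows or $s$ full columns. For distinct $V,V'\in(b/k)\mathcal O$ of norm at most $Ja$, (3) and Hadamard's inequality give

$$\sigma^sa^{q-s}\le|\det(V-V')|\le\big\|[V]-[V']\big\|^s(2Ja)^{q-s}.$$

Their submatrices are thus at least $\sigma(2J)^{-q}$ apart. Given $Y$ and $J$, the submatrix $[V]$ lies in a known ball of radius $J\sigma$. Comparing volumes leaves at most $(1+(2J)^{q+1})^{qs}$ candidates for $V$. Therefore

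$$H(c\mid Y)\le H(J)+qs\,\mathbb E\log\big(1+(2J)^{q+1}\big)=O(1).$$

Together with (5), this matches (4). ∎

The number $q(s-m)$ is the Singleton bound on the dimension of an $r\times T$ matrix code of minimum rank $m+1$ [15]. The threshold $T=m$ is the known injectivity threshold of the matrix Radon transform [16].

Some coherence of Eve's channel is necessary. If $\Phi_e$ is redrawn independently every $T$ symbols, choosing $\mathcal I$ in each block shows that the converse also holds for perfectly secret codes spanning many blocks. For $T=1$ their rate is zero, although strong secrecy still allows $r-m$ degrees of freedom [7].

## IV. Arbitrary Noise Level

We now turn any weakly secret code into a perfectly secret modulator of nearly the same rate. The plan is to add to each class a correction of small mass that cancels the leakage exactly. Corrections of this kind turn almost $k$-wise independent bits into exactly $k$-wise independent ones [17]. Here they must work for a continuum of eavesdroppers and exponentially many classes, under a power constraint.

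The key fact is that, in Eve's view, weak noise in all directions equals a *signed* mixture of noises that are each very strong in $n-m$ directions. The total weight of this mixture is only polynomial in the block length.

### A. A Signed Gaussian Mixture

**Lemma 2.** *There exist a random PSD matrix $A$, a random orthogonal projector $\Pi$ of rank $n-m$, and a random polynomial $f$ on the symmetric $n\times n$ matrices, such that $\operatorname{tr}A=n-m$, $A\succeq\Pi/2$, and*

$$\mathbb E\big[f(G)e^{-\operatorname{tr}(AG)}\big]=1\qquad\text{for all PSD }G\text{ of rank at most }m. \tag{7}$$

*The degree of $f$ is at most $n^2$, and its coefficients are bounded by a constant depending only on $n$.*

*Proof.* Let $\mathcal V\subset\mathbb R^n$ be a subspace of dimension $d>m$. The compression $G_{\mathcal V}$ of $G$ to $\mathcal V$ is singular. Write its eigenvalues as $g_1,\dots,g_d$, with $g_d=0$.

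Let $\theta$ be uniform on the unit sphere of the complexification of $\mathcal V$. In an eigenbasis, $(|\theta_1|^2,\dots,|\theta_d|^2)$ is uniform on the simplex. Hence

$$y(t)=\frac{t^{d-1}}{(d-1)!}\,\mathbb E\,e^{-t\theta^*G\theta}$$

is the convolution on $[0,\infty)$ of the $d$ functions $e^{-g_it}$. The operator $\partial_t+g_i$ removes the $i$th factor from this convolution, so

$$\prod_{i<d}(\partial_t+g_i)\,y(t)=e^{-g_dt}=1 .$$

Because $g_d=0$, the operator on the left is $\sum_{j=0}^{d-1}e_j(G_{\mathcal V})\,\partial_t^{d-1-j}$. Here $e_j$ is the sum of the principal $j\times j$ minors, and $e_0=1$. Evaluating at $t=1$ gives

$$\mathbb E\big[f_\theta(G)e^{-\theta^*G\theta}\big]=1, \tag{8}$$

where

$$f_\theta(G)=\sum_{j=0}^{d-1}e_j(G_{\mathcal V})\Big[(\partial_t-\theta^*G\theta)^{d-1-j}\frac{t^{d-1}}{(d-1)!}\Big]_{t=1}.$$

This is a polynomial in $G$ of degree less than $d$, with uniformly bounded coefficients.

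Moreover $\theta^*G\theta=\operatorname{tr}(BG)$ for $B=\operatorname{Re}(\theta\theta^*)$. The matrix $B$ is PSD, with trace one and rank at most two. So $B\succeq vv^{\mathsf T}/2$, where $v\in\mathcal V$ is a measurably chosen leading unit eigenvector.

Start with $\mathcal V=\mathbb R^n$, draw $\theta$, and replace $\mathcal V$ by $\mathcal V\cap v^\perp$. Do this $n-m$ times, so that $d$ runs from $n$ down to $m+1$. The resulting vectors $v_i$ are orthonormal. Set

$$A=\sum_iB_i,\qquad\Pi=\sum_iv_iv_i^{\mathsf T},\qquad f=\prod_if_{\theta_i}.$$

By (8), each factor $f_{\theta_i}(G)e^{-\operatorname{tr}(B_iG)}$ has conditional mean one given the earlier draws. This proves (7). ∎

Let $\gamma_\Sigma$ be the law of an $n\times N$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Then $\hat\gamma_\Sigma(\Xi)=e^{-\operatorname{tr}(\Sigma G)}$ with $G=\Xi\Xi^{\mathsf T}/2$. The size of $G$ does not depend on $N$, so Lemma 2 applies at every length.

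**Lemma 3.** *Fix $\tau,\kappa>0$. For large $N$ there are a centered probability measure $\nu$ on $\mathbb R^{n\times N}$ and a finite signed measure $w$ on pairs $(\Pi,\Sigma)$ such that*

$$\nu\equiv\int\gamma_\Sigma\,dw(\Pi,\Sigma). \tag{9}$$

*They have the following properties as $N\to\infty$.*

1. *The total variation distance between $\nu$ and $\gamma_{\tau I}$ tends to zero, and $\int\|X\|^2d\nu\le Nn\tau+\sqrt n$.*
2. *The measure $|w|$ has mass $O(N^{n^2})$. On its support, $\Pi$ is a projector of rank $n-m$, $\Sigma\succeq\kappa\Pi$ and $\operatorname{tr}\Sigma=O(1)$.*

*Proof.* Let $S_0$ be a random symmetric matrix with a smooth density supported in the unit ball. Let $\varphi_N$ be the density of $\tau I+S_0/N$, and put $\nu=\int\gamma_S\,\varphi_N(S)\,dS$. On the support of $\varphi_N$ we have $\operatorname{tr}S\le n\tau+\sqrt n/N$ and

$$D(\gamma_S\|\gamma_{\tau I})=\frac N2\big[\operatorname{tr}(S/\tau)-n-\log\det(S/\tau)\big]=O(1/N).$$

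With Pinsker's inequality, this gives the first property.

Take $(A,\Pi,f)$ from Lemma 2 and put $\psi=f(2\kappa\nabla)\varphi_N$, where $\nabla$ is the gradient on symmetric matrices. Then $\int|\psi|=O(N^{n^2})$, uniformly in $f$. Let $\operatorname{rank}\Xi\le m$. Applying (7) to $2\kappa G$ and integrating by parts in $S$ gives

$$\hat\nu(\Xi)=\mathbb E\Big[f(2\kappa G)e^{-2\kappa\operatorname{tr}(AG)}\Big]\int e^{-\operatorname{tr}(SG)}\varphi_N(S)\,dS=\mathbb E\int\hat\gamma_{S+2\kappa A}(\Xi)\,\psi(S)\,dS .$$

Let $w$ be the image of the signed measure $\psi(S)\,dS\,d\mathbb P$ under the map to $(\Pi,S+2\kappa A)$. It satisfies (9) and the second property. ∎

### B. Secrecy Capacity

We first need to pass from average to worst-case leakage. Consider a code with $\mathbb E\|X\|^2\le LP$. For PSD $\Gamma$ and standard Gaussian $W$, put

$$\ell(\Gamma)=\tfrac1LI(u;\Gamma^{1/2}X+W).$$

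By sufficiency, observing $HX$ in Gaussian noise with column covariance $\Sigma$ corresponds to $\Gamma=H^{\mathsf T}\Sigma^{-1}H$.

**Lemma 4.** $|\ell(\Gamma)-\ell(\Gamma')|\le\frac P2\|\Gamma-\Gamma'\|_2$.

*Proof.* Put $\eta=\|\Gamma-\Gamma'\|_2$, so that $\Gamma'\preceq\Gamma+\eta I$. The observation for $\Gamma'$ is a degraded version of the pair $(\Gamma^{1/2}X+W,\ \sqrt\eta X+W')$. The second component adds at most $I(X;\sqrt\eta X+W')\le\eta LP/2$. Exchanging $\Gamma$ and $\Gamma'$ completes the proof. ∎

**Theorem 2.** *For every $\Phi_b$, $P$ and $\sigma$,*

$$\lim_{T\to\infty}C_T=C_s .$$

*Proof.* The converse is (2). For achievability, let $0<R<C_s$ and $0<\varepsilon<R/13$. We construct perfectly secret modulators of rate at least $R-13\varepsilon$ whose error probability tends to zero.

*Step 1: a smoothed code.* Take codes of rate $R$ satisfying (1), with associated functions $\ell_L$. By Lemma 4 these are equicontinuous. They are nonnegative, $\mathbb E\,\ell_L(\Phi_e^{\mathsf T}\Phi_e/\sigma^2)\to0$, and every nonempty open set of matrices $\Phi_e$ has positive probability. Therefore $\ell_L\to0$ uniformly on bounded sets of PSD matrices of rank at most $m$. Fano's inequality gives $\liminf\ell_L(\Phi_b^{\mathsf T}\Phi_b/\sigma^2)\ge R$.

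For $\eta\in(0,1)$, put $\tau=\eta P/(4n)$ and $V=\sqrt{1-\eta}\,X+\sqrt\tau\,W_1$. Here and below, $W_1$ and $W_2$ are independent standard Gaussian matrices. If Alice sends $V+\sqrt\tau W_2$, Bob's observation corresponds to

$$\Gamma_\eta=(1-\eta)\,\Phi_b^{\mathsf T}\big(\sigma^2I+2\tau\Phi_b\Phi_b^{\mathsf T}\big)^{-1}\Phi_b ,$$

which tends to $\Phi_b^{\mathsf T}\Phi_b/\sigma^2$ as $\eta\to0$. Let $\mathcal Q$ be the compact set of $m\times n$ matrices with orthonormal rows. For $Q\in\mathcal Q$, the observation $QV$ corresponds to $(1-\eta)Q^{\mathsf T}Q/\tau$.

Using Lemma 4, fix first a small $\eta$ and then a large $L\ge1/\varepsilon$, so that

$$\mathbb E\|V\|^2\le L(P-3n\tau),\qquad\sup_{Q\in\mathcal Q}I(u;QV)\le\varepsilon L, \tag{10}$$

$$I\big(u;\Phi_b(V+\sqrt\tau W_2)+W_b\big)\ge L(R-\varepsilon). \tag{11}$$

*Step 2: truncation.* We truncate the information density, as is usual in resolvability arguments [18]. Let $p_Q(z\mid u)$ and $p_Q(z)$ be the conditional and unconditional densities of $QV$. They are Gaussian convolutions, so they are positive and jointly continuous in $(Q,z)$. Put

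$$\imath_Q(u,V)=\log^+\frac{p_Q(QV\mid u)}{p_Q(QV)} .$$

This is continuous in $Q$ and bounded by the logarithm of the number of messages. Since $\log^+x\le x$, the negative part of the information density has mean at most one. Hence $\mathbb E\,\imath_Q\le\varepsilon L+1\le2\varepsilon L$.

Take $k$ independent copies $(u_j,V_j)$ of $(u,V)$. Write $\mathbf u=(u_1,\dots,u_k)$, $\mathbf V=(V_1,\dots,V_k)$ and $N=kL$. From now on only $k$ grows. Let $\mathcal T$ be the event

$$\sup_{Q\in\mathcal Q}\sum_{j=1}^k\imath_Q(u_j,V_j)\le3\varepsilon N,\qquad\|\mathbf V\|^2\le N(P-2n\tau).$$

Sample means of a bounded function that is continuous in a compact parameter converge uniformly in that parameter [19]. With (10), this gives $\Pr(\mathcal T)\to1$.

Let $\alpha_{\mathbf u}$ be the conditional law of $\mathbf V1_{\mathcal T}$ given $\mathbf u$. On $\mathcal T$, the conditional density of $Q\mathbf V$ is at most $e^{3\varepsilon N}$ times the unconditional one, for every $Q$. If $\Pi$ is a projector of rank $n-m$, then $I-\Pi=Q^{\mathsf T}Q$ for some $Q\in\mathcal Q$. So, for all $\mathbf u$ and $\Pi$, the image of $\alpha_{\mathbf u}$ under $I-\Pi$ satisfies

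$$(I-\Pi)_\#\alpha_{\mathbf u}\le\lambda_\Pi:=\delta_0+e^{3\varepsilon N}\operatorname{Law}\big((I-\Pi)\mathbf V\big). \tag{12}$$

*Step 3: one dominating measure.* Put $t=\varepsilon/n$ and $\kappa=nP/\varepsilon^2$, and take $\nu$ and $w$ from Lemma 3. Define signed measures

$$\beta_{\mathbf u}=\int\alpha_{\mathbf u}*\gamma_\Sigma\,dw(\Pi,\Sigma).$$

By (9), $\beta_{\mathbf u}\equiv\alpha_{\mathbf u}*\nu$. We bound all the $\beta_{\mathbf u}$ by a single measure.

Let $\|X\|^2\le NP$. The inequality $\|y\|^2/(1+t)\le\|y-x\|^2+\|x\|^2/t$, applied to Gaussian densities on the range of $\Pi$, gives

$$\delta_{\Pi X}*\gamma_{\kappa\Pi}\le(1+t)^{nN/2}e^{NP/(2\kappa t)}\,\gamma_{(1+t)\kappa\Pi}\le e^{\varepsilon N}\gamma_{(1+t)\kappa\Pi}.$$

Convolve both sides with $\delta_{(I-\Pi)X}*\gamma_{\Sigma-\kappa\Pi}$, integrate against $\alpha_{\mathbf u}$, and use (12). The result is

$$\alpha_{\mathbf u}*\gamma_\Sigma\le e^{\varepsilon N}\lambda_\Pi*\gamma_{\Sigma+t\kappa\Pi}.$$

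Consequently, for every $\mathbf u$,

$$|\beta_{\mathbf u}|\le\Lambda:=e^{\varepsilon N}\int\lambda_\Pi*\gamma_{\Sigma+t\kappa\Pi}\,d|w| .$$

By (10), (12) and Lemma 3, for large $N$,

$$\int(1+\|X\|^2)\,d\Lambda\le e^{4\varepsilon N}O(N^{n^2+1})\le e^{5\varepsilon N}. \tag{13}$$

Write $\beta_{\mathbf u}=g_{\mathbf u}\Lambda$ with $|g_{\mathbf u}|\le1$, and let $\bar g$ be the average of $g_{\mathbf u}$ over $\mathbf u$. Since $\beta_{\mathbf u}\equiv\alpha_{\mathbf u}*\nu$, we have $\int g_{\mathbf u}\,d\Lambda=1$.

*Step 4: random classes.* Put $K=\lceil e^{N(R-13\varepsilon)}\rceil$ and $M=\lceil e^{11\varepsilon N}\rceil$. Draw independent uniform words $\mathbf u_{c,i}$, for $c\le K$ and $i\le M$, and set

$$\tilde\mu_c=\frac1M\sum_i\alpha_{\mathbf u_{c,i}}*\nu,\qquad\Delta_c=\frac1M\sum_ig_{\mathbf u_{c,i}}-\bar g,\qquad\Delta_*=\max_c|\Delta_c| .$$

Then

$$\tilde\mu_c\equiv(\bar g+\Delta_c)\Lambda. \tag{14}$$

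At each point $X$, Hoeffding's lemma shows that $\Delta_c(X)$ is sub-Gaussian with variance parameter $1/M$. Hence $\mathbb E\,\Delta_*(X)\le\sqrt{2\log(2K)/M}$, and (13) gives

$$\mathbb E\int(1+\|X\|^2)\,\Delta_*\,d\Lambda\le\sqrt{2\log(2K)}\;e^{-\varepsilon N/2}\to0. \tag{15}$$

There are $KM\le4e^{N(R-2\varepsilon)}$ words. On the memoryless channel in (11), the random coding theorem lets Bob recover $(c,i)$ with vanishing expected error probability. Sending $\alpha_{\mathbf u}*\nu$ instead changes the input law, in total variation, by at most

$$\Pr(\mathcal T^c\mid\mathbf u)+d_{\mathrm{TV}}(\nu,\gamma_{\tau I}),$$

whose mean tends to zero. We can therefore fix the words so that both the integral in (15) and Bob's error probability for the classes $\tilde\mu_c$ tend to zero.

*Step 5: exact cancellation.* Put $\zeta=\int\Delta_*\,d\Lambda$, which tends to zero, and define

$$\mu_c=\frac{\tilde\mu_c+(\Delta_*-\Delta_c)\Lambda}{1+\zeta}.$$

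This is a probability measure, because $\Delta_*\ge\Delta_c$ and $\int\Delta_c\,d\Lambda=0$. By (14),

$$\mu_c\equiv\frac{(\bar g+\Delta_*)\Lambda}{1+\zeta},$$

and the right side does not depend on $c$. By Lemma 1, secrecy is perfect.

Since $\nu$ is centered and $0\le\Delta_*-\Delta_c\le2\Delta_*$, every class satisfies

$$\int\|X\|^2d\mu_c\le N(P-2n\tau)+Nn\tau+\sqrt n+o(1)\le NP$$

for large $N$. Finally, $d_{\mathrm{TV}}(\mu_c,\tilde\mu_c)\le\zeta$, so Bob's error probability still vanishes. Fano's inequality gives $\sup_TC_T\ge R-13\varepsilon$. Letting $\varepsilon\to0$ and $R\to C_s$ completes the proof. ∎

The proof does not need the value of $C_s$. Every rate shown to be achievable with weak secrecy on this channel, by any method, is therefore achievable with zero leakage for every realization of $\Phi_e$.

For $r>m$ and $T\ge r$, the bound (4) divided by $T$ does not depend on $T$. Theorems 1 and 2 together thus give $C_s-C_r=O(1)$ as $\sigma\to0$.

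## V. Numerical Results

We evaluate the formulas for the configuration used in [5]: $n=10$, $r=6$ and $m=4$, with $\Phi_b$ having orthonormal rows. By Theorem 1, no modulator of length at most four conveys anything with perfect secrecy. Length five gives $6/5$ degrees of freedom, and length six gives the maximum of $2$.

At finite SNR, let Alice use power $p=P/r$ in each dimension of Bob's row space, of which $p_0\le p$ is white artificial noise, as in [7]. With a Gaussian codebook, Eve's mutual information per channel use is at most $\frac m2\log(p/p_0)$ for every $\Phi_e$. Standard random binning, followed by dominated convergence over $\Phi_e$, gives

$$C_s\ge\frac r2\log\frac{p+\sigma^2}{p_0+\sigma^2}-\frac m2\log\frac p{p_0}.$$

With $p_0=2\sigma^2$, this exceeds $3.0$ bits per channel use at $P/\sigma^2=25$ dB and $6.2$ bits at $35$ dB. By Theorem 2, both rates are achievable with no leakage at all.

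## VI. Conclusions

Against a static eavesdropper whose channel law has full support, a randomized modulator of fixed length can null the leakage exactly, and such modulators approach the weak secrecy capacity at every SNR. For $r>m$, a positive rate requires length greater than $m$, and full degrees of freedom require length at least $r$. Both thresholds are attained at low noise by an explicit lattice construction.

The capacity-approaching modulators come from a random selection, and we do not give an efficient way to sample them. Finding one, and evaluating $C_s$ in closed form at finite SNR, are not settled here.
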